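# A short proof of probabilistic query learnability of simple deterministic languages

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Tajima and Kikui that, on a special example distribution, simple deterministic grammars are learnable in polynomial time from membership queries and random examples. First, we show that a grammar consistent with any sample can be found by a single deletion loop, once every nonterminal of the target has been used in some example. A counting argument then gives the theorem. The proof is self-contained and needs only a lower bound on the appearance probabilities of the nonterminals.

**Keywords:** Membership query, PAC learning, Simple deterministic grammar

## 1. Introduction

Simple deterministic languages are learnable in polynomial time from membership and equivalence queries if the hypotheses may be general context-free grammars (Ishizaka, 1990). The difficulty is to make the hypothesis itself simple deterministic. This is possible when the learner receives a *representative sample*, that is, a set of words whose derivations use every rule of the target (Tajima et al., 2004). Random examples supply such a sample if no rule is rare; see Tajima and Terada (2003) and, for a class of linear languages, Tajima et al. (2005).

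Tajima and Kikui (2014) obtained polynomial time probabilistic learning under a condition on the probabilities of symbols, which allows rare rules. Their learner repeats the 2004 algorithm, including its equivalence tests between grammars. It enlarges its sample towards a representative one, guided by frequency estimates for candidate nonterminals.

In this paper, we prove their theorem without representative samples, equivalence tests or frequency estimates. Their condition implies that no *nonterminal* is rare, so a few examples yield candidates for all nonterminals. We allow every rule over these candidates, whether or not an example has used it. It remains to find some deterministic choice of rules that agrees with a fresh sample.

The tools have earlier sources. Lemma 2 is a form of Lemma 10 of Ishizaka (1990), and we include a proof. The rule test and the deletion step are adapted from Tajima et al. (2004); compare Conditions 1–3 of Tajima and Kikui (2014). Learning from words that reach every state of an automaton goes back to Angluin (1981), and learning a grammar from membership tests for its nonterminals to Angluin (1987a). The counting argument is Occam's razor (Blumer et al., 1987), with the confidence divided among rounds as in Angluin (1987b). Our contribution is the direct route through Lemma 4.

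## 2. Preliminaries

The empty word is denoted by $\lambda$. A *simple deterministic grammar* (SDG for short) is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, with at most one rule for each pair $(A,a)$. Following Tajima and Kikui (2014), we take all SDGs in *2-standard form*, which means $|\beta|\le 2$. For $\alpha\in N^*$, let $L_G(\alpha)$ be the set of words derivable from $\alpha$, and let $L(G)=L_G(S)$.

Each step of a leftmost derivation produces one terminal, and this terminal determines the rule. Hence, if $A\Rightarrow^* p\alpha$ is a leftmost derivation with $p\in\Sigma^*$ and $\alpha\in N^*$, then

$$pv\in L_G(A)\iff v\in L_G(\alpha)\qquad\text{for all }v\in\Sigma^*. \tag{1}$$

The case $\alpha=\lambda$ shows that $L_G(A)$ is *prefix-free*: none of its words is a proper prefix of another. Also, $\lambda\notin L_G(A)$.

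We fix a target SDG $G_t=(N_t,\Sigma,P_t,S_t)$ and a distribution $D$ on $\Sigma^*$. We write $L_t$ for $L(G_t)$ and $L(\alpha)$ for $L_{G_t}(\alpha)$. The learner is given $\Sigma$ and parameters $0<\varepsilon,\delta\le1$. It may draw independent examples from $D$, and it may ask a *membership query* "is $w\in L_t$?" for any word $w$. The *error* of a hypothesis $G_h$ is $D(L_t\,\triangle\,L(G_h))$. The PAC criterion (Valiant, 1984) asks for error at most $\varepsilon$ with probability at least $1-\delta$. As usual, the running time may depend on the length of the longest example drawn.

A word $w$ *uses* a symbol $B\in N_t\cup\Sigma$ if $w\in L_t$ and $B$ occurs in the derivation of $w$ from $S_t$. The *appearance probability* $Pr(B)$ is the probability that a random example uses $B$.

## 3. Finding a consistent SDG via membership queries

The nonterminals of our hypotheses are pairs of words.

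**Definition 1** *A* context *is a pair $X=(p,s)\in\Sigma^*\times\Sigma^*$. It is a* context of $w$ *if $p$ is a prefix and $s$ is a suffix of $w$. Its language is*

$$K(X)=\{u\in\Sigma^+\mid pus\in L_t,\text{ and }pu's\notin L_t\text{ for every nonempty proper prefix }u'\text{ of }u\}.$$

*For a string of contexts we put $K(X_1\cdots X_k)=K(X_1)\cdots K(X_k)$, which is $\{\lambda\}$ if $k=0$.*

Let $X_0=(\lambda,\lambda)$. Since $L_t$ is prefix-free and $\lambda\notin L_t$, we have $K(X_0)=L_t$.

**Lemma 2 (after Ishizaka, 1990)** *If $w$ uses $A\in N_t$, then $K(X)=L(A)$ for some context $X$ of $w$.*

**Proof** Take a leftmost derivation $S_t\Rightarrow^* pA\alpha\Rightarrow^* w$, and let $s$ be the shortest suffix of $w$ in $L(\alpha)$. By (1), $pus\in L_t$ iff $us\in L(A)L(\alpha)$. In particular, $pus\in L_t$ for every $u\in L(A)$.

Conversely, if $pus\in L_t$, write $us=u's'$ with $u'\in L(A)$ and $s'\in L(\alpha)$. By the choice of $s$, the word $s'$ is not a proper suffix of $s$. Thus $u$ has the prefix $u'\in L(A)$.

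So the set $\{u\mid pus\in L_t\}$ contains $L(A)$, and each of its words has a prefix in $L(A)$. Since $L(A)$ is prefix-free, it consists of exactly the prefix-minimal words of this set. That is, $K((p,s))=L(A)$. ■

Now let $C$ be a finite set of contexts containing $X_0$, let $E$ be a finite set of words, and let $W$ be the set of nonempty substrings of words in $E$.

**Definition 3** *Let $X\in C$ and $a\in\Sigma$. We say that $X$* needs *$a$ if some word of $K(X)\cap W$ begins with $a$. A rule $X\to a\beta$ with $\beta\in C^*$ and $|\beta|\le2$* fits *if*

$$av\in K(X)\iff v\in K(\beta)\qquad\text{for every }v\in\Sigma^*\text{ with }av\in W.$$

---

**Algorithm 1:** $\mathrm{FIT}(C,E)$

1. Set $U:=C$.
2. While some $X\in U$ needs a letter $a$ for which no rule $X\to a\beta$ with $\beta\in U^*$ fits, delete $X$ from $U$.
3. If $X_0\notin U$, return "fail".
4. For each $X\in U$ and each $a$ that $X$ needs, put into $P_h$ any one fitting rule $X\to a\beta$ with $\beta\in U^*$. Return $G_h=(C,\Sigma,P_h,X_0)$.

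---

**Lemma 4** *Algorithm 1 has the following properties.*

(a) *Any grammar $G_h$ that it returns is an SDG with $L(G_h)\cap E=L_t\cap E$.*

(b) *It does not fail if for every $A\in N_t$ there is $X_A\in C$ with $K(X_A)=L(A)$.*

(c) *It runs in time polynomial in $|\Sigma|$ and the total size of $C$ and $E$.*

**Proof** (a) Step 4 selects at most one rule for each pair $(X,a)$, so $G_h$ is an SDG. We show by induction on the length of $av\in W$ that

$$av\in L_{G_h}(X)\iff av\in K(X)\qquad\text{for all }X\in U.$$

If $X$ does not need $a$, both sides are false. Otherwise, let $X\to a\beta$ be the selected rule. Then

$$av\in L_{G_h}(X)\iff v\in L_{G_h}(\beta)\iff v\in K(\beta)\iff av\in K(X).$$

The middle equivalence follows from the induction hypothesis, because $\beta\in U^*$ and every nonempty substring of $v$ is in $W$ and shorter than $av$. The last one holds because the rule fits. Taking $X=X_0$ proves (a), since neither $L(G_h)$ nor $L_t$ contains $\lambda$.

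(b) We may take $X_{S_t}=X_0$. Suppose that $X_A$ is the first of the contexts $X_B$ ($B\in N_t$) to be deleted, and that the letter $a$ causes the deletion. Some word of $L(A)$ begins with $a$, so $P_t$ has a rule $A\to aB_1\cdots B_k$ with $0\le k\le2$. By (1), $av\in L(A)$ iff $v\in L(B_1)\cdots L(B_k)$. Hence $X_A\to aX_{B_1}\cdots X_{B_k}$ fits, and all its contexts are still in $U$. This contradicts the deletion, so $X_0$ survives.

(c) Ask whether $pus\in L_t$ for all $(p,s)\in C$ and $u\in W$. Since $W$ is closed under nonempty substrings, the answers determine every set $K(X)\cap W$. Each of the $O(|\Sigma||C|^3)$ rules is then tested by trying all splittings of the words in $W$. Step 2 makes at most $|C|$ deletions. ■

## 4. Probabilistic learning on the example distribution

In each round, the learner takes new contexts from one example and tries to fit a fresh sample. It needs to know neither $|N_t|$ nor any appearance probability.

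---

**Algorithm 2:** learning via membership queries and random examples

Set $C:=\{X_0\}$. For $i=1,2,\dots$ do the following.

1. Draw an example $x_i$ and add all contexts of $x_i$ to $C$. Let $r=|C|$.
2. Draw a fresh sample $E$ of $m_i$ examples, where
$$m_i=\left\lceil\frac1\varepsilon\left(2r|\Sigma|\ln(r+1)+\ln\frac{2^{i+1}}{\delta}\right)\right\rceil .$$
3. If $\mathrm{FIT}(C,E)$ returns a grammar, output it and terminate.

---

**Theorem 5** *Suppose that $Pr(A)\ge\rho>0$ for every $A\in N_t$. With probability at least $1-\delta$, Algorithm 2 outputs an SDG of error at most $\varepsilon$ in time polynomial in $|N_t|$, $|\Sigma|$, $1/\rho$, $1/\varepsilon$, $\ln(1/\delta)$ and the length $l$ of the longest example drawn.*

**Proof** First we bound the error. In round $i$, condition on all draws made before $E$, so that $C$ is fixed. An SDG with nonterminal set $C$ and start symbol $X_0$ has, for each pair $(X,a)$, either no rule or one of $1+r+r^2$ rules. So there are at most $(r+1)^{2r|\Sigma|}$ such grammars. A grammar of error greater than $\varepsilon$ agrees with $L_t$ on $E$ with probability at most $e^{-\varepsilon m_i}$. By Lemma 4(a), round $i$ outputs such a grammar with probability at most

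$$(r+1)^{2r|\Sigma|}\,e^{-\varepsilon m_i}\le\delta/2^{i+1}.$$

The sum over all rounds is at most $\delta/2$.

Next we bound the time. Regard $x_1,x_2,\dots$ as drawn in advance, and let

$$T=\left\lceil\frac1\rho\ln\frac{2|N_t|}{\delta}\right\rceil .$$

The probability that some nonterminal is used by none of $x_1,\dots,x_T$ is at most $|N_t|e^{-\rho T}\le\delta/2$. Outside this event, Lemmas 2 and 4(b) show that the algorithm terminates by round $T$. In these rounds $r\le1+T(l+1)^2$, so each $m_i$ is polynomially bounded. By Lemma 4(c), so is the total time. ■

The main result of Tajima and Kikui is a special case.

**Corollary 6 (Tajima and Kikui, 2014, Section 5)** *Suppose that $\rho>0$, $\rho^2>\varepsilon$, and*

$$Pr(A)>Pr(B_1)Pr(B_2)+\rho\qquad\text{for all }A\in N_t\text{ and }B_1,B_2\in N_t\cup\Sigma.$$

*Then, with probability at least $1-\delta$, an SDG of error at most $\varepsilon$ is learned from membership queries and random examples in time polynomial in $|N_t|$, $|\Sigma|$, $1/\varepsilon$, $\ln(1/\delta)$ and $l$.*

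**Proof** The assumptions give $Pr(A)>\rho$ for every $A\in N_t$, and $1/\rho<1/\sqrt\varepsilon$. Apply Theorem 5. ■

## 5. Conclusion

We have proved the theorem of Tajima and Kikui by one deletion loop and a count of the possible hypotheses. The learner uses the same two oracles as theirs and also outputs an SDG. The proof shows that the product term in their condition is unnecessary. It also shows that the restriction $\rho^2>\varepsilon$ can be dropped when $1/\rho$ is counted as a parameter. Learning with SDG hypotheses on distributions with very rare nonterminals is left for future work.

## References

- D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.
- D. Angluin. Learning k-bounded context-free grammars. Technical Report YALEU/DCS/RR-557, Yale University, 1987a.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987b.
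- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.
- H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.
- Y. Tajima and G. Kikui. An example distribution for probabilistic query learning of simple deterministic languages. In *Proc. 12th International Conference on Grammatical Inference*, PMLR 34, pages 182–192, 2014.
- Y. Tajima and M. Terada. A PAC learnability of simple deterministic languages. In *Proc. ECML/PKDD Workshop and Tutorial on Learning Context-Free Grammars*, 2003.
- Y. Tajima, E. Tomita, M. Wakatsuki, and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science*, 329:203–221, 2004.
- Y. Tajima, Y. Kotani, and M. Terada. Polynomial time learnability of a sub-class of linear languages. *IPSJ Digital Courier*, 1:643–653, 2005.
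- L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
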